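# Redrawing the Blocks of ADMM for Basis Pursuit: When May the Partition Change?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every partition of the columns of the sensing matrix turns Basis Pursuit (BP) into a two-block problem, to which the Alternating Direction Method of Multipliers (ADMM) applies in exact or fully linearized form. We ask whether the partition may be changed at every iteration. We prove that the fully linearized method converges almost surely on every coordinatewise separable convex problem with a KKT point, provided that the partitions are independent and pairwise uniform and that the step sizes satisfy explicit bounds and a balance condition. For unit columns, any common step size $\gamma\le 1/\rho(C^\top C)$ qualifies. The multiplier step is not damped, the expected ergodic rate is $\mathscr O(1/t)$, and on BP the convergence is almost surely linear. Two examples show that neither randomness nor linearization can be dropped. Periodic switching between two partitions can make both methods diverge on a $4\times4$ linear system, however small the step sizes. With uniformly random halves, the exact method diverges almost surely, from almost every starting point, on a $20\times20$ linear system. Both examples give instances of BP with an unstable solution.

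**Keywords.** Basis pursuit; ADMM; random partition; almost sure convergence; counterexample.

**2020 Mathematics Subject Classification.** 90C25, 65K05.

## 1. Introduction

Basis Pursuit [4] is the problem

$$\min_{u\in\mathbb R^n}\{\|u\|_1 \mid Cu=b\},\tag{BP}$$

where $C\in\mathbb R^{m\times n}$ has nonzero columns $c_1,\dots,c_n$. Like linear programs in standard form, it is a special case of

$$\min_{u\in\mathbb R^n}\Big\{\theta(u):=\sum_{i=1}^n\theta_i(u_i)\ \Big|\ Cu=b\Big\},\tag{1.1}$$

with proper closed convex functions $\theta_i$ on $\mathbb R$. Wu, Wang and He [20] write $C=(A,B)$ and apply two-block ADMM directly, with no auxiliary variable. They obtain an exact method (R-ADMM) and a fully linearized method (LR-ADMM), and they test how the two block sizes affect performance. Splittings of (BP) into many column blocks appear in [7, 19].

In most applications of ADMM, the model dictates the two blocks. Here it does not, since every subset of the coordinates is a legitimate first block. Moreover, LR-ADMM stores no factorization that ties it to one choice. This raises a question: *may the partition be redrawn while the method runs?*

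Each iteration would still be a step of a convergent method. However, the distance that decreases along the iterates depends on the partition, so the usual proofs give no answer.

The closest work concerns randomized multi-block ADMM. The cyclic method can diverge with three blocks [2]. With a random update order, the *expected* iterates converge for linear systems [17] and for quadratic programs [3]. Mihić, Zhu and Ye [14] introduced the idea of assembling the blocks themselves at random. For quadratic programs, they prove convergence of the expected iterates and give a spectral test for almost sure convergence. They also give a three-block example with growing second moments. These analyses use the fact that the iteration is affine, which is not true for (BP).

We prove the following.

1. With independent, pairwise uniform partitions and suitably bounded, balanced step sizes, LR-ADMM converges almost surely on every problem (1.1) with a KKT point (Theorem 3.1). For unit columns and $\rho(C^\top C)\ge54\log(200m)$, the step size may exceed the stability limit of the unsplit linearized method (Corollary 3.2).
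2. Periodic switching between two partitions can destroy the convergence of R-ADMM, and of LR-ADMM with arbitrarily small step sizes (Theorem 4.1).
3. With uniformly random halves, R-ADMM can diverge almost surely (Theorem 4.2). Thus random assembly already fails with two blocks, where every fixed partition is safe.

To our knowledge, the first result is the first convergence theorem for an ADMM with randomly assembled blocks and an undamped multiplier step that covers general separable nonsmooth objectives.

Section 2 reviews the methods. Section 3 states the convergence results, Section 4 gives the counterexamples, and Section 5 concludes. The convergence proof is in Appendix A.

**Notation.** We write $\rho(\cdot)$ for the spectral radius, $\|z\|_P^2=z^\top Pz$, and

$$G=C^\top C,\qquad D=\operatorname{diag}(\|c_1\|^2,\dots,\|c_n\|^2).$$

For $S\subseteq\{1,\dots,n\}$, the letter $T$ denotes its complement. The vector $z_S\in\mathbb R^n$ agrees with $z$ on $S$ and vanishes on $T$. We put $w=(u,\lambda)$. The set of KKT points,

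$$\mathscr W^*=\{(u,\lambda): Cu=b,\ C^\top\lambda\in\partial\theta(u)\},$$

is assumed to be nonempty. The penalty parameter $\beta>0$ is constant.

## 2. Review on ADMM for the Two-Block Reformulation

### 2.1. A fixed partition

Let $A$ and $B$ consist of the columns indexed by $S$ and $T$. A step of **R-ADMM** minimizes

$$\theta(u)-\lambda^\top(Cu-b)+\tfrac\beta2\|Cu-b\|^2$$

over the coordinates in $S$, then over those in $T$, and finally sets $\lambda^{k+1}=\lambda^k-\beta(Cu^{k+1}-b)$.

**LR-ADMM** replaces each minimization by one proximal gradient step:

$$u_i^{k+1}=\operatorname{prox}_{\gamma_{1,i}\theta_i/\beta}\Big(u_i^k-\gamma_{1,i}\,c_i^\top\big(Cu^k-b-\lambda^k/\beta\big)\Big),\quad i\in S,\tag{2.1a}$$

$$u_i^{k+1}=\operatorname{prox}_{\gamma_{2,i}\theta_i/\beta}\Big(u_i^k-\gamma_{2,i}\,c_i^\top\big(Cu^{k+1}_S+Cu^k_T-b-\lambda^k/\beta\big)\Big),\quad i\in T,\tag{2.1b}$$

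$$\lambda^{k+1}=\lambda^k-\beta(Cu^{k+1}-b).\tag{2.1c}$$

For (BP), the proximal maps are shrinkage operators. In [20] the step sizes are scalars, $\gamma_{1,i}=\gamma_1$ and $\gamma_{2,i}=\gamma_2$. We have absorbed the factor $\tau$ of that paper into $\gamma_2$. The following is a special case of [8, Theorem B.1].

**Theorem 2.1.** *Fix the partition. If $A$ and $B$ have full column rank, R-ADMM converges to a point of $\mathscr W^*$. If $\gamma_1\rho(A^\top A)<1$ and $\gamma_2\rho(B^\top B)<1$, so does LR-ADMM.*

Following [11], the bound on $\gamma_2\rho(B^\top B)$ is raised to $4/3$ in [20]. The squared distance used there is

$$\frac\beta{\gamma_1}\|(u-u^*)_S\|^2+\frac\beta{\gamma_2}\|(u-u^*)_T\|^2-\beta\|C(u-u^*)_S\|^2+\frac1\beta\|\lambda-\lambda^*\|^2.$$

A change of $S$ can alter this quantity by a fixed fraction of $\|u-u^*\|^2$. On an ill-conditioned problem, that is far more than one iteration gains.

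### 2.2. Other ways of grouping and sampling

The block-wise ADMM of [12] collects many blocks into two fixed groups and updates each group in parallel. Randomized primal-dual coordinate methods [1, 9] cover nonsmooth objectives, but they sample each block independently of the previous one and update the other variable after each block. In (2.1), the second block is determined by the first, and the multiplier is updated only after both.

## 3. LR-ADMM with Redrawn Partitions

We call a random set $S$ *pairwise uniform* if there are $q\in(0,1)$ and $p>0$ such that

$$\mathbb P(i\in S)=q,\qquad \mathbb P(j\in S,\ i\notin S)=p\qquad\text{for all } i\ne j.\tag{3.1}$$

Then $p\le\min\{q,1-q\}\le1/2$. A uniformly random set of size $n_1$, with $0<n_1<n$, has $q=n_1/n$ and $p=n_1(n-n_1)/(n(n-1))$. Assigning the coordinates by independent coins gives $p=q(1-q)$.

**Algorithm 1** (LR-ADMM with redrawn partitions).

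1. Choose $\beta>0$, positive step sizes $\gamma_{1,i},\gamma_{2,i}$, a starting point $w^0$, and a law satisfying (3.1).
2. For $k=0,1,2,\dots$, draw $S_k$ from this law independently of the past, and compute $w^{k+1}$ by (2.1) with $S=S_k$.

Put $P_1=\operatorname{diag}(1/\gamma_{1,i})$ and $P_2=\operatorname{diag}(1/\gamma_{2,i})$.

**Theorem 3.1.** *Suppose that, for some $\omega\in[0,1)$ and $\sigma=1-\omega$,*

$$(q+\omega(1-q))P_1=\sigma(qP_2+pD),\tag{3.2}$$

$$K:=(q-\omega)P_2+pD-(q-p+2\omega p+\sigma^2p^2)\,G\succ0,\tag{3.3}$$

$$\|Cz_T\|^2\le\|z_T\|_{P_2}^2\quad\text{for all } z \text{ and every } T \text{ of positive probability}.\tag{3.4}$$

*Then Algorithm 1 has the following properties.*

(i) *Almost surely, $w^k$ converges to a point $w^\infty\in\mathscr W^*$.*

(ii) *Let $w^*\in\mathscr W^*$, $H=\operatorname{diag}(\beta\sigma P_2,\beta^{-1}I)$, $R=\|w^0-w^*\|_H$ and $\widehat u_t=\frac1t\sum_{k=1}^tu^k$. Then*

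$$\mathbb E\|C\widehat u_t-b\|\le\frac{2R}{\sqrt\beta\,t},\qquad \mathbb E|\theta(\widehat u_t)-\theta(u^*)|\le\frac1t\Big(\frac{R^2}2+\frac{2R\|\lambda^*\|}{\sqrt\beta}\Big).$$

(iii) *If every $\theta_i$ is piecewise linear-quadratic, as in* (BP), *there is $\varrho<1$, independent of $w^0$, such that $\|w^k-w^\infty\|=\mathscr O(\varrho^k)$ almost surely.*

*Proof.* See Lemma A.4 and Theorem A.1. □

We call (3.2) the *balance condition*. There are two simple ways to meet it.

**Corollary 3.1.** *For every law satisfying* (3.1), *the conclusions of Theorem 3.1 hold under either of the following rules.*

(a) $\gamma_{2,i}=\gamma$ *and* $\gamma_{1,i}=\gamma\big/\big(1+\gamma\frac pq\|c_i\|^2\big)$, *with* $0<\gamma\le1/\rho(G)$.

(b) $\gamma_{1,i}=\gamma_{2,i}=\gamma/\|c_i\|^2$, *with* $0<\gamma\le1/\rho(D^{-1/2}GD^{-1/2})$.

*Proof.* In both cases $P_2\succeq G$, which gives (3.4).

For (a), take $\omega=0$. Then (3.2) holds and $K\succeq p(1-p)P_2+pD\succ0$.

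For (b), take $\omega=p\gamma/(1+p\gamma)$. Since $D=\gamma P_2$, both sides of (3.2) equal $\frac{q+p\gamma}{1+p\gamma}P_2$. From $\gamma\le1$ and $p\le1/2$ we get $\omega\le1/3$, and hence

$$2\omega+\sigma^2p\le2\omega+\tfrac12(1-\omega)^2\le\tfrac89.$$

Since $\omega\le p\gamma$, it follows that $K\succeq qP_2-(q-\frac p9)G\succeq\frac p9P_2$. □

For unit columns, rule (b) is LR-ADMM with a single scalar step size.

Taking $S=\{1,\dots,n\}$ at every step gives the linearized augmented Lagrangian method. Its step size cannot in general exceed $4/(3\rho(G))$ [10]. Algorithm 1 can pass this limit, even when (3.4) fails for some partitions.

**Corollary 3.2.** *Let $C$ have unit columns and satisfy $\rho(G)\ge54\log(200m)$. Assign the coordinates by independent fair coins, and let $\gamma_{1,i}=\gamma_{2,i}=\gamma\le3/(2\rho(G))$. Then the conclusions of Theorem 3.1 hold with $\omega=\gamma/(4+\gamma)$.*

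*Proof.* See Lemma A.4 and Theorem A.1. □

For unit columns $\rho(G)\ge n/m$, so the hypothesis on $\rho(G)$ holds whenever $n\ge54\,m\log(200m)$.

**Remark 3.1.** The difficulty in the proof is the term $\langle C(u^k-u^*)_T,\,Cd_S\rangle$, where $d_i$ is the move of coordinate $i$ if it is placed in the first block. The residual does not control $C(u^k-u^*)_T$. Because the first block is linearized, however, $d$ does not depend on $S$. The expectation of this term is therefore

$$p\langle Cu^k-b,\,Cd\rangle-p\langle u^k-u^*,\,Dd\rangle .$$

The residual controls the first part, and the balance condition lets us absorb the second into a telescoping sum. This uses both randomness and linearization.

## 4. Two Counterexamples

In this section $C$ is square. By *the linear system* we mean (1.1) with $\theta=0$ and $b=0$. On it, a step of either method is a linear map, and rescaling $\lambda$ lets us take $\beta=1$.

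The examples transfer to (BP) because the iteration is affine near a nondegenerate solution, a fact also used in [6].

**Lemma 4.1.** *Let $C$ be nonsingular and $b=C\mathbf 1$. Then* (BP) *has the unique KKT point $w^*=(\mathbf 1,C^{-\top}\mathbf 1)$. In a bounded neighborhood $U$ of $w^*$, a step of either method with any partition acts on $w-w^*$ exactly as it does for the linear system.*

*Proof.* If $\|u\|_1$ is replaced by $\mathbf 1^\top u$, the assertion holds globally by a shift of variables. For $w$ near $w^*$, the subproblem solutions are then positive. They are therefore local minimizers of the strictly convex $\ell_1$-subproblems, and hence their unique solutions. □

If the iterates converge, their limit is a fixed point of one of the finitely many step maps. It is thus a KKT point.

### 4.1. Periodic partitions

**Theorem 4.1.** *Consider R-ADMM, or LR-ADMM with any scalar step sizes $\gamma_1,\gamma_2\in(0,1/2]$. There are a periodic schedule with $S_k\in\{\{1,2\},\{1,3\}\}$ and nonsingular matrices $C,C'\in\mathbb R^{4\times4}$, each with unit columns and squared spectral norm $2$, such that:*

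(i) *on the linear system with matrix $C$, the iterates are unbounded for every starting point outside a proper subspace;*

(ii) *on* (BP) *with matrix $C'$ and $b=C'\mathbf 1$, the iterates fail to converge from some starting points arbitrarily close to $w^*$.*

*With either partition held fixed, the method converges on both problems.*

The step sizes here satisfy $\gamma_1,\gamma_2\le1/\rho(G)$ and include those of Corollary 3.1. The proof uses the classical device of switching between two oscillators every quarter period; see [13].

*Proof.* For $0\le\varepsilon\le1/2$, let

$$C(\varepsilon)=\frac12\operatorname{diag}\big(\varepsilon,\sqrt2,1,\sqrt{1-\varepsilon^2}\big)\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix}.$$

This matrix has unit columns and $\rho(G)=2$. Label the partitions $S=\{1,2\}$ and $S=\{1,3\}$ by $j=1$ and $j=2$. The two columns within a block have inner product $\varepsilon^2/2$ for $j=1$ and $(\varepsilon^2-1)/2$ for $j=2$. The eigenvalues of $A^\top A$ and $B^\top B$ therefore lie in $[1/2,3/2]$, and Theorem 2.1 applies.

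A step with partition $j$ is the linear map $\Psi_j(\varepsilon)$ given by

$$M_j(u^+-u)=C^\top(\lambda-Cu),\qquad\lambda^+=\lambda-Cu^+,\qquad M_j=\begin{pmatrix}X&0\\B^\top A&Y\end{pmatrix},\tag{4.1}$$

where $M_j$ is written in the order $(S,T)$. Here $(X,Y)=(A^\top A,B^\top B)$ for R-ADMM and $(X,Y)=(I/\gamma_1,I/\gamma_2)$ for LR-ADMM.

*Step 1: the singular matrix $C(0)$.* Let $v=\mathbf 1/2$ and let $e_1$ be the first unit vector. The KKT set is the plane

$$\mathscr E=\{(\alpha v,\mu e_1):\alpha,\mu\in\mathbb R\}.$$

By Theorem 2.1, $\Psi_j(0)^k$ converges to a projection $\Pi_j$ onto $\mathscr E$. So the eigenvalue $1$ is semisimple, and all other eigenvalues lie in the open unit disc.

By (4.1), the quantities $v^\top M_ju$ and $\lambda_1$ are conserved. Hence $\Pi_j(u,\lambda)$ has coordinates

$$\alpha=v^\top M_ju/m_j,\qquad\mu=\lambda_1,\qquad\text{where } m_j=v^\top M_jv.$$

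We have $Cv_T=-Cv_S$, and $\|Cv_S\|^2$ equals $1/2$ for $j=1$ and $1/4$ for $j=2$. Therefore

$$m_j=\|Cv_S\|^2\quad\text{(R-ADMM)},\qquad m_j=\frac1{2\gamma_1}+\frac1{2\gamma_2}-\|Cv_S\|^2\quad\text{(LR-ADMM)}.$$

In both cases $m_1$ and $m_2$ are positive and distinct.

*Step 2: small $\varepsilon$.* Starting from $(\alpha v,\mu e_1)$, formula (4.1) gives

$$u^+-u=\varepsilon\mu M_j^{-1}v+\mathscr O(\varepsilon^2),\qquad\lambda_1^+-\lambda_1=-\varepsilon\alpha+\mathscr O(\varepsilon^2).$$

In the coordinates $(\alpha,\mu)$, the restriction of $\Pi_j\Psi_j'(0)$ to $\mathscr E$ is thus

$$L_j=\begin{pmatrix}0&1/m_j\\-1&0\end{pmatrix}.$$

Let $\Pi_j(\varepsilon)$ be the spectral projection of $\Psi_j(\varepsilon)$ for the two eigenvalues near $1$. It is smooth for small $\varepsilon$. On the complementary invariant subspace, the powers of $\Psi_j(\varepsilon)$ decay geometrically, uniformly in small $\varepsilon$. Moreover,

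$$\Pi_j(\varepsilon)(\Psi_j(\varepsilon)-I)\Pi_j(\varepsilon)=\varepsilon\,\Pi_j\Psi_j'(0)\Pi_j+\mathscr O(\varepsilon^2).$$

It follows that $\Psi_j(\varepsilon)^k\to e^{tL_j}\Pi_j$ as $\varepsilon\to0$ and $k\varepsilon\to t>0$.

*Step 3: switching.* Put $t_j=\frac\pi2\sqrt{m_j}$, so that $e^{t_jL_j}=\sqrt{m_j}\,L_j$. Let one period consist of $k_1=\lfloor t_1/\varepsilon\rfloor$ steps with partition 1, followed by $k_2=\lfloor t_2/\varepsilon\rfloor$ steps with partition 2. As $\varepsilon\to0$, the period map $\Psi_2(\varepsilon)^{k_2}\Psi_1(\varepsilon)^{k_1}$ converges to a map that acts on $\mathscr E$ as

$$\sqrt{m_1m_2}\,L_2L_1=-\operatorname{diag}\big(\sqrt{m_1/m_2},\ \sqrt{m_2/m_1}\big).$$

The period map therefore has spectral radius greater than $1$ for small $\varepsilon>0$. This proves (i) with $C=C(\varepsilon)$.

Since $C(1/2)$ is nonsingular, Theorem 2.1 gives $\Psi_j(1/2)^k\to0$. After decreasing $\varepsilon$ if necessary, the same schedule thus has a period map of spectral radius less than $1$ for $C(1/2)$. By continuity, the spectral radius equals $1$ for some $C'=C(\varepsilon')$ with $\varepsilon<\varepsilon'<1/2$.

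Take an eigenvector of this period map whose eigenvalue has modulus $1$. Its real or imaginary part generates a bounded orbit that does not tend to $0$. Scaling this orbit down and applying Lemma 4.1 proves (ii). □

### 4.2. Random partitions with exact subproblems

**Theorem 4.2.** *There is a nonsingular $C\in\mathbb R^{20\times20}$ with unit columns for which R-ADMM, with independent uniformly random sets $S_k$ of size $10$, has the following properties.*

(i) *On the linear system, $\liminf_k\frac1k\log\|w^k\|>0$ almost surely, for every $w^0$ outside a finite union of hyperplanes.*

(ii) *On* (BP) *with $b=C\mathbf 1$, the iterates almost surely leave $U$, for almost every $w^0\in U$. From any starting point, almost surely they either reach $w^*$ exactly in finitely many steps or fail to converge.*

*Proof.* *Step 1: reduction to a scalar recursion.* Let $\kappa$ be large. Give ten *heavy* indices the weight $\mu_i=\kappa$ and ten *light* indices the weight $\mu_i=1/10$. Write $\mu(S)=\sum_{i\in S}\mu_i$ and $v_i=\sqrt{\mu_i}$.

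Choose a basis $f_1,\dots,f_{20}$ of $\mathbb R^{20}$ with Gram matrix $I+vv^\top$. Let the columns of $C$ be the dual basis vectors, scaled to unit length. Let $\Pi_S$ now denote the orthogonal projection onto $\operatorname{span}\{f_i:i\in S\}$. This span is $\operatorname{range}(B)^\perp$, and likewise $\Pi_T$ projects onto $\operatorname{range}(A)^\perp$. The two least-squares subproblems give

$$\lambda^{k+1}=\Pi_{S_k}\Pi_{T_k}(\lambda^k-Cu^k).$$

For $k\ge1$ we also have $\lambda^k-Cu^k=2\lambda^k-\lambda^{k-1}$.

Put $g_S=\sum_{i\in S}v_if_i/\mu(S)$. Then

$$\langle g_S,g_{S'}\rangle=1+\frac{\mu(S\cap S')}{\mu(S)\mu(S')}.$$

For $j\in T$, comparing inner products with $f_i$, $i\in S$, gives $\Pi_Sf_j=v_jg_S/(1+1/\mu(S))$. Also $\langle g_T,f_j\rangle=v_j(1+1/\mu(T))$. Hence

$$\Pi_S\Pi_T=\frac{g_Sg_T^\top}{h(S)},\qquad h(S)=\Big(1+\frac1{\mu(S)}\Big)\Big(1+\frac1{\mu(T)}\Big).$$

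Thus $\lambda^{k+1}=a_{k+1}g_{S_k}$ for scalars $a_{k+1}$, and for $k\ge2$,

$$h(S_k)\,a_{k+1}=2\langle g_{T_k},g_{S_{k-1}}\rangle a_k-\langle g_{T_k},g_{S_{k-2}}\rangle a_{k-1}.\tag{4.2}$$

Each map $(a_k,a_{k-1})\mapsto(a_{k+1},a_k)$ is invertible.

*Step 2: the limit $\kappa\to\infty$.* Call step $k$ *exceptional* if $S_k$ or $T_k$ is the set of light indices, and *regular* otherwise. A step is exceptional with probability

$$\alpha=2\Big/\binom{20}{10}=\frac1L,\qquad L=92378.$$

As $\kappa\to\infty$, recursion (4.2) becomes

$$a_{k+1}=2a_k-a_{k-1}\quad\text{(regular)},\qquad 2a_{k+1}=2\iota a_k-\iota'a_{k-1}\quad\text{(exceptional)}.\tag{4.3}$$

Here $\iota,\iota'\in\{1,2\}$, and $\iota=\iota'=1$ if the two preceding steps were regular.

Consider a nonzero solution of (4.3). Put $\delta_k=a_k-a_{k-1}$ and $N_k=|a_k|+|\delta_k|/\alpha$. Call time $k$ *good* if the two preceding steps were regular and $|a_{k-1}|\ge\sqrt\alpha\,N_k$, and *bad* otherwise. This is decided before $S_k$ is drawn. There are three estimates.

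- A regular step has $\delta_{k+1}=\delta_k$, so $N_{k+1}\ge(1-\alpha)N_k$.
- An exceptional step at a good time has $\delta_{k+1}=-a_{k-1}/2$, so $N_{k+1}\ge N_k/(2\sqrt\alpha)$.
- Every exceptional step has $N_{k+1}\ge\alpha N_k/8$. Indeed, $|a_k|$ and $|a_{k+1}|$ are at most $N_{k+1}$, so $|a_{k-1}|\le6N_{k+1}$ and $|\delta_k|\le7N_{k+1}$.

Take a window of $L$ consecutive steps and cut it into runs after each exceptional step. The expected number of runs is at most $2$.

Within a run, $\delta_k=\delta$ is constant, and $a_{k-1}$ moves in an arithmetic progression with difference $\delta$. Since $N_k\le|a_{k-1}|+2|\delta|/\alpha$, the inequality $|a_{k-1}|<\sqrt\alpha N_k$ implies $|a_{k-1}|<4|\delta|/\sqrt\alpha$. This happens at most $8/\sqrt\alpha+1$ times in the run. Counting also the first two times of the run, there are at most $10/\sqrt\alpha$ bad times in it.

The expected number of exceptional steps in the window is $1$. By the preceding count, the expected number that occur at bad times is at most $20\sqrt\alpha<0.066$. Writing $\mathbb E_k$ for expectation given the past, we obtain

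$$\mathbb E_k\log\frac{N_{k+L}}{N_k}\ge L\log(1-\alpha)+0.934\log\frac1{2\sqrt\alpha}-0.066\log\frac8\alpha\ge-1.01+4.67-0.93>2.\tag{4.4}$$

*Step 3: finite $\kappa$.* A window involves only finitely many sequences of sets. The corresponding $2\times2$ transfer matrices of (4.2) converge to the invertible ones of (4.3). So for all large $\kappa$, the left side of (4.4), computed for (4.2), is at least $1$ for every nonzero state and every choice of the two preceding sets. Fix such a $\kappa$.

The increments of $\log N_k$ are bounded. The strong law for bounded martingale differences then gives

$$\liminf_k\tfrac1k\log N_k\ge1/L\quad\text{almost surely, whenever }(a_2,a_1)\ne0.$$

Since $\|g_S\|\ge1$ and $\lambda^{k-1}=\lambda^k+Cu^k$, the quantity $N_k$ is at most a constant times $\|w^k\|$. Finally, $a_1\ne0$ if $\langle g_T,\lambda^0-Cu^0\rangle\neq0$ for all $T$. This proves (i).

The first assertion of (ii) follows from Lemma 4.1. For the second, a convergent trajectory stays in $U$ from some time $k_0$ on. For each fixed $k_0$, the argument above shows that this has probability zero unless $\lambda^{k_0+1}=\lambda^{k_0+2}=\lambda^*$. In that case $w^{k_0+2}=w^*$. □

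**Remark 4.1.** For a fixed partition, (4.2) converges with factor $h(S)^{-1/2}$. This is about $1/\sqrt2$ for the exceptional partitions and close to $1$ for all others. The divergence is thus caused by occasionally drawing the partitions that are best when held fixed. On the same matrix and with the same sampling law, LR-ADMM converges almost surely under either rule of Corollary 3.1.

## 5. Conclusion

The partition in the two-block reformulation of (BP) may be redrawn at every iteration if the draws are independent and pairwise uniform, the subproblems are linearized, and the step sizes satisfy (3.2)–(3.4). Periodic schedules and exact subproblems can each destroy convergence.

We do not claim that redrawing is faster than a good fixed partition, or that our step-size bounds are sharp. We also do not know whether the balance condition is necessary. In particular, a single scalar step size with unequal column norms is not covered.

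## Appendix A. Convergence of Algorithm 1

Replacing $(\theta,\lambda)$ by $(\theta/\beta,\lambda/\beta)$ reduces all statements to $\beta=1$, which we assume.

Fix $k$, and let $\mathbb E_k$ be the expectation given $S_0,\dots,S_{k-1}$. Write $(u,\lambda)=w^k$, $(u^+,\lambda^+)=w^{k+1}$ and $S=S_k$. Let $\widetilde u$ be the point obtained by applying (2.1a) to *every* coordinate, and put

$$r=Cu-b,\qquad r^+=Cu^+-b,\qquad d=\widetilde u-u,\qquad\Delta=u^+-u.$$

The vector $d$ does not depend on $S$, and $\Delta_S=d_S$. The map $\Phi(w)=(d,r)$ is Lipschitz continuous and vanishes exactly on $\mathscr W^*$.

**Lemma A.1.** *For every $z$ that does not depend on $S$,*

$$\mathbb E_kd_S=qd,\qquad\mathbb E_k\langle z,(Gd_S)_T\rangle=p\langle z,(G-D)d\rangle,\qquad\mathbb E_k\|Cd_S\|^2=(q-p)\|Cd\|^2+p\|d\|_D^2.$$

*Proof.* Expand in coordinates. Use (3.1) and $\mathbb P(i,j\in S)=q-p$ for $i\neq j$. Identities of this type are standard in parallel coordinate descent [15]. □

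Since $\theta$ is separable, the optimality conditions of the proximal steps read

$$\xi:=C^\top(\lambda-r)-P_1d\in\partial\theta(\widetilde u),$$

$$\xi^+:=C^\top(\lambda-r)-P_1d_S-P_2\Delta_T-(Gd_S)_T\in\partial\theta(u^+).$$

In particular,

$$\xi-\xi^+=(Gd_S)_T+P_2\Delta_T-P_1d_T.\tag{A.1}$$

**Lemma A.2.** *For $u^\circ\in\operatorname{dom}\theta$ and $\omega\in[0,1]$,*

$$\theta(u^+)-\theta(u^\circ)\le\langle u^+-u^\circ,\xi^+\rangle+\omega\langle\widetilde u-u^\circ,\xi-\xi^+\rangle.$$

*Proof.* For $\omega=0$ this is the subgradient inequality. For $\omega=1$, add the inequalities

$$\theta(u^+)-\theta(\widetilde u)\le\langle u^+-\widetilde u,\xi^+\rangle,\qquad\theta(\widetilde u)-\theta(u^\circ)\le\langle\widetilde u-u^\circ,\xi\rangle.$$

The general case is a convex combination of these two. □

**Lemma A.3.** *Assume* (3.2). *For every $w^*\in\mathscr W^*$,*

$$2\,\mathbb E_k\big[\theta(u^+)-\theta(u^*)-\langle\lambda^*,r^+\rangle\big]\le\|w^k-w^*\|_H^2-\mathbb E_k\|w^{k+1}-w^*\|_H^2-Q_k,\tag{A.2}$$

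*where*

$$Q_k=\|r+\sigma pCd\|^2+d^\top Kd+\mathbb E_k\big[\|\Delta_T\|_{P_2}^2-\|C\Delta_T\|^2\big].$$

*Proof.* Put $e=u-u^*$, so that $Ce=r$. Apply Lemma A.2 with $u^\circ=u^*$, and insert $u^+-u^*=e+\Delta$, $\widetilde u-u^*=e+d$ and (A.1). This gives

$$\theta(u^+)-\theta(u^*)-\langle\lambda^*,r^+\rangle\le I_1+I_2+I_3,$$

where

$$\begin{aligned}
I_1&=\langle r^+,\lambda-\lambda^*-r\rangle-\langle C\Delta_T,Cd_S\rangle,\\
I_2&=-\big\langle e,\ P_1d_S+\omega P_1d_T+\sigma P_2\Delta_T+\sigma(Gd_S)_T\big\rangle,\\
I_3&=-\|d_S\|_{P_1}^2-\omega\|d_T\|_{P_1}^2-\|\Delta_T\|_{P_2}^2+\omega\big\langle d,(Gd_S)_T+P_2\Delta_T\big\rangle.
\end{aligned}$$

For $I_1$, the relations $\lambda^+=\lambda-r^+$ and $r^+-r=Cd_S+C\Delta_T$ give

$$2I_1=\|\lambda-\lambda^*\|^2-\|\lambda^+-\lambda^*\|^2-\|r\|^2+\|Cd_S\|^2+\|C\Delta_T\|^2.$$

By Lemma A.1,

$$\begin{aligned}2\,\mathbb E_kI_1={}&\|\lambda-\lambda^*\|^2-\mathbb E_k\|\lambda^+-\lambda^*\|^2-\|r\|^2\\&+(q-p)\|Cd\|^2+p\|d\|_D^2+\mathbb E_k\|C\Delta_T\|^2.\end{aligned}\tag{A.3}$$

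For $I_2$, Lemma A.1 and the balance condition give

$$\begin{aligned}
\mathbb E_kI_2&=-\big\langle e,\ (q+\omega(1-q))P_1d+\sigma p(G-D)d+\sigma P_2\mathbb E_k\Delta_T\big\rangle\\
&=-\sigma\big\langle e,\ P_2(qd+\mathbb E_k\Delta_T)\big\rangle-\sigma p\langle r,Cd\rangle\\
&=-\sigma\,\mathbb E_k\langle e,P_2\Delta\rangle-\sigma p\langle r,Cd\rangle .
\end{aligned}$$

Therefore

$$\begin{aligned}2\,\mathbb E_kI_2={}&\sigma\|e\|_{P_2}^2-\sigma\mathbb E_k\|e+\Delta\|_{P_2}^2\\&+\sigma q\|d\|_{P_2}^2+\sigma\mathbb E_k\|\Delta_T\|_{P_2}^2-2\sigma p\langle r,Cd\rangle.\end{aligned}\tag{A.4}$$

For $I_3$, use Lemma A.1, (3.2), and $2\langle d,P_2\Delta_T\rangle\le\|d_T\|_{P_2}^2+\|\Delta_T\|_{P_2}^2$. We obtain

$$2\,\mathbb E_kI_3\le(\omega(1-q)-2\sigma q)\|d\|_{P_2}^2-2p\|d\|_D^2+2\omega p\|Cd\|^2+(\omega-2)\mathbb E_k\|\Delta_T\|_{P_2}^2.\tag{A.5}$$

Add (A.3)–(A.5). The coefficients of $\|d\|_{P_2}^2$, $\|d\|_D^2$, $\|Cd\|^2$ and $\mathbb E_k\|\Delta_T\|_{P_2}^2$ are, respectively,

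$$\omega-q,\qquad-p,\qquad q-p+2\omega p,\qquad-1.$$

Completing the square in $r$ gives (A.2). □

**Lemma A.4.** *Under the hypotheses of Theorem 3.1 or of Corollary 3.2, condition* (3.2) *holds and there is a constant $c>0$, independent of $w^k$, such that*

$$Q_k\ge c\,\|\Phi(w^k)\|^2.\tag{A.6}$$

*Proof.* It suffices to bound the sum of the last two terms of $Q_k$ below by a positive multiple of $\|d\|^2$. In the setting of Theorem 3.1, this follows from (3.3) and (3.4).

In the setting of Corollary 3.2, we have $q=1/2$, $p=1/4$ and $D=I$. Condition (3.2) holds by the computation in Corollary 3.1(b). Put $\rho=\rho(G)$. Since $\rho\ge286$, we have $\omega\le\gamma/4\le0.0014$. Hence

$$\gamma K\succeq\Big(\frac12-\frac32\Big(\frac5{16}+\frac\omega2\Big)\Big)I\succeq0.03\,I.$$

We use the matrix Chernoff inequality [18, Theorem 1.1] in the following form. Let $X$ be a sum of independent positive semidefinite $m\times m$ matrices of norm at most $1$, and let $\nu=\rho(\mathbb EX)$. Then

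$$\mathbb P\big(\rho(X)\ge(1+s)\nu\big)\le me^{-s^2\nu/3},\qquad0\le s\le1.$$

Apply this to $X=BB^\top$, with $\nu=\rho/2$ and $s=1/3$. It gives

$$\mathbb P\big(\gamma\rho(B^\top B)>1\big)\le me^{-\rho/54}\le1/200.$$

Outside this event, $\|\Delta_T\|^2-\gamma\|C\Delta_T\|^2\ge0$.

In all cases, nonexpansiveness of the proximal maps gives $\|\Delta-d\|\le\gamma\|Gd_S\|\le\frac32\|d\|$. Thus $\|\Delta_T\|\le\frac52\|d\|$, and

$$\|\Delta_T\|^2-\gamma\|C\Delta_T\|^2\ge-\tfrac12\|\Delta_T\|^2\ge-\tfrac{25}8\|d\|^2.$$

The last two terms of $Q_k$ therefore sum to at least $\gamma^{-1}(0.03-\frac1{64})\|d\|^2$. □

**Theorem A.1.** *If* (3.2) *and* (A.6) *hold, then so do assertions* (i)–(iii) *of Theorem 3.1.*

*Proof.* The expression in brackets in (A.2) is nonnegative, because $C^\top\lambda^*\in\partial\theta(u^*)$. Hence

$$\mathbb E_k\|w^{k+1}-w^*\|_H^2\le\|w^k-w^*\|_H^2-c\|\Phi(w^k)\|^2\qquad\text{for all }w^*\in\mathscr W^*.\tag{A.7}$$

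(i) We use the stochastic Fejér argument, as in [5]. By (A.7), $\sum_k\|\Phi(w^k)\|^2<\infty$ almost surely. By supermartingale convergence, almost surely $\|w^k-w^*\|_H$ converges for every $w^*$ in a countable dense subset of $\mathscr W^*$. It then converges for every $w^*\in\mathscr W^*$.

On this event the sequence is bounded. Any cluster point $w^\infty$ satisfies $\Phi(w^\infty)=0$, so it lies in $\mathscr W^*$. The convergent sequence $\|w^k-w^\infty\|_H$ has a subsequence tending to $0$, and hence $w^k\to w^\infty$.

(ii) By (2.1c), $C\widehat u_t-b=(\lambda^0-\lambda^t)/t$. By (A.7), $\mathbb E\|\lambda^t-\lambda^*\|\le R$, and also $\|\lambda^0-\lambda^*\|\le R$. This gives the first bound.

The quantity $\theta(\widehat u_t)-\theta(u^*)-\langle\lambda^*,C\widehat u_t-b\rangle$ is nonnegative. Summing (A.2) and using convexity shows that its expectation is at most $R^2/(2t)$. The triangle inequality gives the second bound.

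(iii) In this case $\Phi$ is piecewise affine, so $\Phi^{-1}$ is a polyhedral multifunction. By Robinson's theorem [16], the distance from $w$ to $\Phi^{-1}(0)=\mathscr W^*$ is at most a constant times $\|\Phi(w)\|$ whenever $\|\Phi(w)\|$ is small enough.

Let $V_k$ be the squared $H$-distance from $w^k$ to $\mathscr W^*$. Apply (A.7) with $w^*$ the nearest point. Since $\Phi$ is Lipschitz, there are $\eta>0$ and $\varrho_0\in(0,1)$, independent of $w^0$, such that

$$V_k\le\eta\quad\Longrightarrow\quad\mathbb E_kV_{k+1}\le\varrho_0^2V_k.$$

Fix $\varrho\in(\varrho_0,1)$ and an index $k_0$. Let $\mathcal A_k$ be the event that $V_j\le\eta$ for all $k_0\le j\le k$. Then

$$\mathbb E[V_{k+1}\mathbf 1_{\mathcal A_{k+1}}]\le\varrho_0^2\,\mathbb E[V_k\mathbf 1_{\mathcal A_k}],$$

so $\sum_{k\ge k_0}\varrho^{-2k}V_k\mathbf 1_{\mathcal A_k}<\infty$ almost surely. By (i), almost surely there is a $k_0$ for which all the events $\mathcal A_k$ occur. Hence $V_k=\mathscr O(\varrho^{2k})$ almost surely.

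Each of the finitely many step maps is Lipschitz and fixes $\mathscr W^*$ pointwise. Therefore $\|w^{k+1}-w^k\|=\mathscr O(\sqrt{V_k})$. Summing the tail gives $\|w^k-w^\infty\|=\mathscr O(\varrho^k)$. □
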